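\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VaR}{\mathrm{VaR}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Risk Budgeting without Sub-additivity:\\ Algorithms for Value-at-Risk and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithms of risk budgeting rest on sub-additivity, which excludes Value-at-Risk (VaR). We study the problem without this property, in markets where every long-only portfolio has positive risk. For positively homogeneous monetary risk measures, sub-additivity is equivalent to uniqueness of the solution in all bounded markets. It is not needed to compute VaR budgeting portfolios. In any market with $N$ equally likely scenarios, and with risk contributions defined by random tie-breaking, a forward selection algorithm finds one by solving at most $N^2$ convex problems. It reaches accuracy $\eps$ in time polynomial in the input size and $\log(1/\eps)$. In contrast, the same task is CLS-hard for every distortion risk measure whose spectrum is a non-monotone rational step function, such as Range VaR. For continuous laws on $d$ assets, suppose that near the quantile the loss distribution function has $s+1$ bounded derivatives, the density is bounded below and the returns have bounded conditional second moments. A tamed Mirror Descent algorithm then meets the VaR budgets within $\eps$ from $O(d\,\eps^{-2-1/s}\log(1/\eps))$ scenarios, and this exponent of $\eps$ is optimal.

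\paragraph{Keywords:} Risk Budgeting, Value-at-Risk, non-convex risk measures, Mirror Descent, computational complexity.
\paragraph{MSC:} 91G70, 90C26, 68Q17, 62G05.
\end{abstract}

\section{Introduction}

A risk budgeting portfolio is a long-only portfolio in which each asset carries a prescribed share of the total risk \cite{MRT,Roncalli}. The shares come from Euler's formula, so the definition needs only a positively homogeneous risk measure. The theory asks for more. Cetingoz, Fermanian and Gu\'eant \cite{CFG} prove existence and uniqueness for measures that are also sub-additive, and call these risk budgeting compatible. Their portfolio is the solution of a strictly convex problem.

The numerical methods with guarantees use this convexity. For Expected Shortfall (ES) there are conic formulations on finite scenario sets \cite{MR} and cutting planes \cite{CPT}. Arnaiz Iglesias, Cetingoz and Frikha \cite{ACF} treat general sub-additive measures by deterministic and stochastic Mirror Descent (MD), after taming a gradient that is singular on the boundary. Fassino and Uberti \cite{FU} propose a fixed-point iteration for general measures. Their convergence result assumes step sizes that contract the residual.

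This leaves out Value-at-Risk (VaR), although its Euler contributions are classical \cite{GLS00}. It also leaves out robust measures such as Range VaR (RVaR) \cite{CDS}. There are reasons for pessimism. Minimising VaR over a finite scenario set is NP-hard \cite{BR}, and stationary points of general non-convex functions are hard to compute to high accuracy \cite{FGHS1,HZ}.

Our objective is to find out what sub-additivity is needed for. We obtain four answers, always assuming that long-only portfolios have positive risk.
\begin{enumerate}
\item For positively homogeneous monetary risk measures, it is equivalent to uniqueness in all bounded markets (Theorem~\ref{thm:unique}).
\item It is not needed to compute VaR budgeting portfolios. In every market with finitely many equally likely scenarios, the problem with random tie-breaking is solved to accuracy $\eps$ in time polynomial in the input size and $\log(1/\eps)$ (Theorem~\ref{thm:var}).
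\item For distortion risk measures whose spectrum is a rational step function with an upward jump, the same problem is polynomial if the measure is sub-additive, and CLS-hard otherwise (Theorem~\ref{thm:hard}). So ES and VaR are tractable while RVaR, which interpolates between them, is CLS-hard.
\item For laws with $s$ degrees of smoothness near the quantile, in the sense of Section~\ref{sec:smd}, the number of scenarios needed to meet VaR budgets within $\eps$ is $\eps^{-2-1/s}$ in fixed dimension, up to a logarithm. A tamed MD algorithm attains it (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{enumerate}
We know of no earlier complexity guarantee for VaR budgeting without convexity.

Several ideas are borrowed. The exchange argument behind the second result is due to Matou\v{s}ek \cite{Mat}. He used it to enumerate optima with few violated constraints, at a cost exponential in the dimension. We run it in the opposite direction and follow a single path. The third result is a reduction from quadratic programming \cite{FGHS2}, and uses the folding representation of the square \cite{BN,Yar}. Its difficulty is that a naive penalisation creates spurious solutions at the kinks. The fourth result combines steepest descent in $\ell^\infty$ \cite{KLOS} with kernel estimators of VaR sensitivities \cite{GLS00,LH}.

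Section~\ref{sec:problem} states the problem and characterises uniqueness. Section~\ref{sec:finite} treats finite markets and Section~\ref{sec:md} treats smooth ones. The longer proofs are in Appendix~\ref{sec:app}.

\medskip\noindent\textbf{Notations:} $\Delta_d$ is the simplex of $\R^d$, $d\ge2$, and $\Delta_d^{>0}$ is its relative interior. We write $u\circ g$ for the componentwise product and $\underline b=\min_ib_i$. The set $\Sign(a)$ is $\{\sign a\}$ if $a\ne0$, and $[-1,1]$ if $a=0$. The size of rational data is the length of their binary encoding.

\section{The Risk Budgeting Problem}\label{sec:problem}

Let $X$ be the vector of returns of $d$ assets and $Y=-X$ the vector of losses. For a positively homogeneous risk measure $\rho$, put $r(y)=\rho(\langle y,Y\rangle)$. Throughout, $r$ is continuous on $\R^d_+$, locally Lipschitz in its interior, and \emph{positive on $\Delta_d$}. Given budgets $b\in\Delta_d^{>0}$, a portfolio $u\in\Delta_d^{>0}$ solves $RB_b$ if
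\begin{equation}\label{eq:rb}
u\circ g=r(u)\,b\qquad\text{for some }g\in\partial r(u),
\end{equation}
where $\partial r$ is Clarke's subdifferential \cite{Clarke}. Where $r$ is continuously differentiable, this reads $c(u)=b$. Here $c(u)=u\circ\nabla r(u)/r(u)$ is the vector of relative risk contributions.

The function
\[
\Gamma(u)=\log r(u)-\sum_{i=1}^db_i\log u_i
\]
is invariant under scaling of $u$. Hence each of its local minimisers on $\Delta_d^{>0}$ satisfies \eqref{eq:rb}. Since $\Gamma$ tends to infinity at the boundary, a solution always exists, with or without convexity.

Uniqueness is different. Recall that $\rho$ is monetary if it is monotone and $\rho(Z+a)=\rho(Z)+a$ for constants $a$. The next result gives a converse to the uniqueness theorem of \cite{CFG}.

\begin{theorem}\label{thm:unique}
Let $\rho$ be a positively homogeneous monetary risk measure on $L^\infty(\PP)$. Fix $d\ge2$ and $b\in\Delta_d^{>0}$. Then $\rho$ is sub-additive if and only if $RB_b$ has a unique solution for every bounded $Y$ such that $r>0$ on $\Delta_d$.
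\end{theorem}

\begin{proof}
If $\rho$ is sub-additive and $u$ is a solution, then $u/r(u)$ minimises the strictly convex function $r(y)-\sum_ib_i\log y_i$. This gives uniqueness, as in \cite{CFG}.

Otherwise, after subtracting constants, there are $A,B$ with $\rho(A)=\rho(B)=0$ and $\eta:=\rho(M)>0$, where $M=(A+B)/2$. Put $W=(B-A)/2$. Choose $v\neq0$ with $\langle b,v\rangle=0$, and then $e$ with $\sum_ie_i=0$ and $\langle e,v\rangle=1$. For $T\ge1$ let
\[
Y_i=a+M+Tv_iW,\qquad a=1+\|M\|_\infty+T\|v\|_\infty\|W\|_\infty .
\]
Then $Y_i\ge1$ and $r(u)=a+\rho(M+T\langle u,v\rangle W)$ on $\Delta_d$.

Let $H=-\sum_ib_i\log b_i$. On the hyperplane $\langle u,v\rangle=0$ we have $\Gamma\ge\log(a+\eta)+H$. The points $b\pm e/T$ lie on opposite sides of it, and there $\Gamma=\log a+H+O(T^{-2})$. Since $\log(1+\eta/a)$ is of order $1/T$, for large $T$ the minimum of $\Gamma$ over each closed side is attained off the hyperplane. These two local minimisers are distinct solutions.
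\end{proof}

\section{Finite Markets}\label{sec:finite}

\subsection{Breaking the ties}

In this section $Y$ takes the values $Y^1,\dots,Y^N$, each with probability $1/N$. Put $Z_j(y)=\langle y,Y^j\rangle$, and let $Z_{(1)}\le\dots\le Z_{(N)}$ be the ordered losses. We consider risks of the form
\[
r(y)=\sum_{k=1}^Nw_kZ_{(k)}(y),\qquad w\in\Delta_N .
\]
For $\VaR_\alpha$, all the weight is on the rank $\lceil\alpha N\rceil$. The distortion risk measure with spectrum $\phi$ is $\int_0^1\phi(a)\VaR_a\,da$, where $\phi\ge0$ and $\int\phi=1$. It has $w_k=\int_{(k-1)/N}^{k/N}\phi$, and it is sub-additive exactly when $\phi$ is non-decreasing \cite{Acerbi}. ES has $\phi\propto\mathbf 1_{(\alpha,1)}$. RVaR has $\phi\propto\mathbf 1_{(\alpha_1,\alpha_2)}$ with $0<\alpha_1<\alpha_2<1$.

Solutions typically lie where several scenarios have the same loss. The risk contributions then depend on how these ties are broken, and we allow them to be broken at random. A permutation $\pi$ is \emph{$\eps$-sorted at $u$} if $Z_{\pi(k)}(u)\le Z_{\pi(l)}(u)+\eps$ for all $k<l$. Set
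\[
\partial_\eps r(u)=\operatorname{conv}\Big\{\sum_kw_kY^{\pi(k)}:\ \pi\text{ is $\eps$-sorted at }u\Big\}.
\]
We call $u\in\Delta_d^{>0}$ an \emph{$\eps$-solution} if $\|u\circ g-r(u)b\|_1\le\eps$ for some $g\in\partial_\eps r(u)$.

We always have $\partial r\subset\partial_0r$. Equality holds when $w$ is non-decreasing, so for ES this is the usual definition by subgradients. For VaR, moving one scenario to the rank $\lceil\alpha N\rceil$ shows that
\begin{equation}\label{eq:tie}
|Z_j(u)-r(u)|\le\eps\quad\Longrightarrow\quad Y^j\in\partial_\eps r(u).
\end{equation}

\subsection{Forward selection algorithm for Value-at-Risk}

Fix $m>1/\min_{\Delta_d}r$. For a non-empty set $S$ of scenarios, let
\[
M_S(y)=\max_{j\in S}Z_j(y),\qquad \Gamma_S(y)=M_S(y)-\sum_ib_i\log y_i .
\]
The function $\Gamma_S$ is strictly convex. Let $y_S$ be its minimiser on $\{y>0:\|y\|_1\le m\}$, and let $v(S)$ be the minimum. This is a convex risk budgeting problem for the worst loss over $S$, truncated as in \cite{ACF}. The algorithm is the following.
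\begin{quote}
Start from $S=\emptyset$. While $|S|<\lceil\alpha N\rceil$, add to $S$ a scenario $j\notin S$ that minimises $v(S\cup\{j\})$. Return $u=y_S/\|y_S\|_1$.
\end{quote}
No choice is ever undone. The key point is that the scenarios left out of $S$ remain the worst ones for the current portfolio, although that portfolio changes at each step. The proof is in Appendix~\ref{app:var}.

\begin{theorem}\label{thm:var}
Let $r$ be the VaR at level $\alpha\in(0,1)$ of a market with $N$ equally likely scenarios. Assume $r>0$ on $\Delta_d$, and let $b\in\Delta_d^{>0}$.
\begin{enumerate}
\item[(i)] The algorithm solves at most $N^2$ convex problems and returns a $0$-solution. Outside a Lebesgue null set of data $(Y^1,\dots,Y^N)$, the output also solves \eqref{eq:rb} in Clarke's sense.
\item[(ii)] For rational data, an $\eps$-solution can be computed in time polynomial in their size and in $\log(1/\eps)$.
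\end{enumerate}
\end{theorem}

\begin{remark}
The output need not be a global minimiser of $\Gamma$. Its risk contributions are carried by the few scenarios tied at the VaR. When the scenarios are sampled from a continuous law, we do not claim that it approaches a solution for that law. Section~\ref{sec:md} deals with that question.
\end{remark}

\subsection{A dichotomy for step spectra}

The class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures the computation of stationary points by gradient descent \cite{FGHS1}. Its complete problems are not believed to have polynomial algorithms. Call a spectrum a \emph{rational step function} if it is piecewise constant, with finitely many rational breakpoints and rational values. The following result is proved in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Fix a spectrum $\phi$ that is a rational step function. Consider the problem of computing an $\eps$-solution, given rational scenarios with $r>0$ on $\Delta_d$, rational budgets, and $\eps$ in binary.
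\begin{enumerate}
\item[(i)] If $\phi$ is non-decreasing, the problem is solvable in polynomial time.
\item[(ii)] If $\phi$ is not monotone, the problem is CLS-hard. This holds even for equal budgets and losses in $[3/4,21/4]$.
\end{enumerate}
\end{theorem}

\begin{remark}
The only rational step spectra left out are the non-increasing ones, whose risk measures never exceed the mean. Part (ii) covers RVaR at any rational levels, however narrow the window. It uses an exponentially small $\eps$, so it does not rule out a running time polynomial in $1/\eps$.
\end{remark}

\section{Mirror Descent Algorithm}\label{sec:md}

\subsection{Deterministic Mirror Descent}

When $r$ is smooth, $\partial_i\Gamma(u)=(c_i(u)-b_i)/u_i$ is singular on the boundary. The scheme of \cite{ACF} tames the gradient by a scalar factor. We keep only its signs. Given an approximation $\hat c$ of $c$, we start from equal weights and take entropic proximal steps:
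\begin{equation}\label{eq:md}
u_i^{t+1}\ \propto\ u_i^t\exp\big(-\gamma\,\sign(\hat c_i(u^t)-b_i)\big),\qquad u^{t+1}\in\Delta_d .
\end{equation}
We stop as soon as $\|\hat c(u^t)-b\|_1\le3\eps/4$.

\begin{proposition}\label{prop:md}
Let $r$ be positively homogeneous and $C^2$ on the open orthant. Assume that $1/K\le r\le K$ and $|\partial_ir|+|\partial^2_{ij}r|\le Lr$ on $\Delta_d^{>0}$, for all $i,j$. Take $\gamma=\eps/(2L)$, and suppose that $\|\hat c-c\|_1\le\eps/4$ at each iterate. Then the scheme stops after at most $8L\eps^{-2}\log(K^2d)$ updates, at a portfolio with $\|c(u)-b\|_1\le\eps$.
\end{proposition}

\begin{proof}
Let $f(x)=\Gamma(e^x)$ and $u=e^x/\|e^x\|_1$. Then $\nabla f=c(u)-b$, and
\[
D^2f[v,v]=\sum_ic_iv_i^2+\sum_{i,j}\frac{u_iu_j\,\partial^2_{ij}r(u)}{r(u)}v_iv_j-\langle c,v\rangle^2\le L\|v\|_\infty^2 .
\]
The update is $x\mapsto x-\gamma v$ with $v=\sign(\hat c-b)$. Before stopping, $\langle\nabla f,v\rangle\ge\|\hat c-b\|_1-\eps/4\ge\eps/2$. So each update lowers $f$ by at least $\gamma\eps/2-L\gamma^2/2=\eps^2/(8L)$. Finally, $f(0)\le\log(Kd)$ and $f\ge-\log K$.
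\end{proof}

\subsection{Stochastic Mirror Descent for Value-at-Risk}\label{sec:smd}

Now let $\rho=\VaR_\alpha$, and suppose that we can only draw independent copies of $Y\in L^1(\PP)$. Put $G(y,t)=\PP(\langle y,Y\rangle\le t)$. For an integer $s\ge1$ and $K\ge2$, the market belongs to $\mathcal M(K,s)$ if the following three conditions hold.
\begin{itemize}
\item $1/K\le r\le K$ on $\Delta_d$.
\item $G$ is $C^{s+1}$ near $\mathcal N=\{(u,t):u\in\Delta_d,\ |t-r(u)|\le1/K\}$. On $\mathcal N$, its partial derivatives of orders $1,\dots,s+1$ are bounded by $K$, and $\partial_tG\ge1/K$.
\item $\E[\|Y\|_\infty^2\mathbf 1_{\langle u,Y\rangle\in I}]\le K|I|$ for every $u\in\Delta_d$ and every interval $I$ with $\{u\}\times I\subset\mathcal N$.
\end{itemize}
No convexity is assumed. For example, take a finite mixture of non-degenerate Gaussian laws, or of Student laws with more than one degree of freedom, as in \cite{ACF,CFG}. If its VaR is positive on $\Delta_d$, then for every $s$ it belongs to $\mathcal M(K,s)$ for some $K$.

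Fix a Lipschitz kernel $\Lambda$ supported in $[-1,1]$, with $\int\Lambda=1$ and $\int t^l\Lambda(t)\,dt=0$ for $1\le l<s$. For a small $\zeta>0$, put $h=\zeta^{1/s}$ and $\Lambda_h=\Lambda(\cdot/h)/h$. Given a sample $Y^1,\dots,Y^n$, let $\hat q(u)$ be the empirical $\alpha$-quantile of the losses $\langle u,Y^j\rangle$. Define
\begin{equation}\label{eq:est}
\hat\mu(u,t)=\frac1n\sum_{j=1}^nY^j\,\mathbf 1_{\|Y^j\|_\infty\le1/\zeta}\,\Lambda_h(\langle u,Y^j\rangle-t),\qquad
\hat c(u)=\frac{u\circ\hat\mu(u,\hat q(u))}{\langle u,\hat\mu(u,\hat q(u))\rangle}.
\end{equation}
The two results below are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $K$, $s$ and $\Lambda$, with the following property. Let the market be in $\mathcal M(K,s)$, let $b\in\Delta_d^{>0}$, and let $\eps,\delta\in(0,1/2)$. Run \eqref{eq:md} with the estimator \eqref{eq:est}, with $\gamma=\eps/(10K^7)$ and with $\zeta$ a small enough constant multiple of $\eps$. Use either
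\begin{enumerate}
\item[(i)] one sample of size $n\ge C\eps^{-2-1/s}\big(d\log(1/\eps)+\log(1/\delta)\big)$ for all the iterations, or
\item[(ii)] a fresh sample of size $n\ge C\eps^{-2-1/s}\log\big(d/(\eps\delta)\big)$ at each iteration.
\end{enumerate}
Then, with probability at least $1-\delta$, the scheme stops within $C\eps^{-2}\log d$ iterations at a portfolio with $\|c(u)-b\|_1\le\eps$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$, $s\ge1$, $d\ge2$ and $b\in\Delta_d^{>0}$. There are $K_0,c_0,\eps_0>0$, depending only on $\alpha$, $s$ and $b_1$, with the following property. Let $K\ge K_0$ and $\eps\le\eps_0$, and take any randomised procedure that uses at most $c_0\eps^{-2-1/s}$ scenarios. On some market in $\mathcal M(K,s)$, its output satisfies $\|c(u)-b\|_1>\eps$ with probability at least $1/4$.
\end{theorem}

\begin{remark}
Option (i) has the optimal exponent of $\eps$. Option (ii) loses a factor $\eps^{-2}$, but for fixed $K$ its total sample size is only polylogarithmic in $d$. Both control the true risk contributions. Neither controls the distance from $u$ to an exact solution.
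\end{remark}

\section*{Conclusion}

For positively homogeneous monetary risk measures, sub-additivity is exactly what makes risk budgeting portfolios unique. Among rational step spectra with an upward jump, it also separates polynomial from CLS-hard problems. Value-at-Risk lies outside this dichotomy. Its budgeting problem is polynomial in finite markets, and MD solves it with the optimal sampling exponent in smooth ones.

Two questions remain open. One is whether RVaR budgeting in finite markets can be solved in time polynomial in the input size and $1/\eps$. The other is the optimal joint dependence on $d$ and $\eps$ in Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}\small
\bibitem{Acerbi} C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. \emph{J. Banking \& Finance}, 26:1505--1518, 2002.
\bibitem{ACF} M. Arnaiz Iglesias, A. R. Cetingoz and N. Frikha. Mirror Descent algorithms for risk budgeting portfolios. arXiv:2411.12323, 2024.
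\bibitem{BR} S. Benati and R. Rizzi. A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. \emph{European J. Oper. Res.}, 176:423--434, 2007.
\bibitem{BN} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.
\bibitem{CFG} A. R. Cetingoz, J.-D. Fermanian and O. Gu\'eant. Risk budgeting portfolios: existence and computation. \emph{Math. Finance}, 2024. arXiv:2211.07212.
\bibitem{Clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{CDS} R. Cont, R. Deguest and G. Scandolo. Robustness and sensitivity analysis of risk measurement procedures. \emph{Quant. Finance}, 10:593--606, 2010.
\bibitem{CPT} B. F. P. da Costa, S. M. Pesenti and R. S. Targino. Risk budgeting portfolios from simulations. \emph{European J. Oper. Res.}, 311:1040--1056, 2023.
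\bibitem{FU} C. Fassino and P. Uberti. Some general results on risk budgeting portfolios. arXiv:2603.15511, 2026.
\bibitem{FGHS1} J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. \emph{J. ACM}, 70(1), 2023.
\bibitem{FGHS2} J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. \emph{Proc. STOC}, 2024.
\bibitem{GLS00} C. Gouri\'eroux, J.-P. Laurent and O. Scaillet. Sensitivity analysis of Values at Risk. \emph{J. Empirical Finance}, 7:225--245, 2000.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HZ} A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.
\bibitem{KLOS} J. A. Kelner, Y. T. Lee, L. Orecchia and A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. \emph{Proc. SODA}, 2014.
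\bibitem{LH} G. Liu and L. J. Hong. Kernel estimation of quantile sensitivities. \emph{Naval Res. Logist.}, 56:511--525, 2009.
\bibitem{MRT} S. Maillard, T. Roncalli and J. Teiletche. The properties of equally weighted risk contribution portfolios. \emph{J. Portfolio Management}, 36(4):60--70, 2010.
\bibitem{Mat} J. Matou\v{s}ek. On geometric optimization with few violated constraints. \emph{Discrete Comput. Geom.}, 14:365--384, 1995.
\bibitem{MR} H. Mausser and O. Romanko. Long-only equal risk contribution portfolios for CVaR under discrete distributions. \emph{Quant. Finance}, 18:1927--1945, 2018.
\bibitem{Roncalli} T. Roncalli. \emph{Introduction to Risk Parity and Budgeting}. CRC Press, 2013.
\bibitem{Sch} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
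\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
\end{thebibliography}

\appendix
\section{Appendix}\label{sec:app}

We write $2^{\rm poly}$ for a computable bound whose logarithm is polynomial in the size of the data. We use three standard facts about rational linear systems \cite[Chapter 10]{Sch}.
\begin{enumerate}
\item[(L1)] A positive optimal value of a linear programme is at least $2^{-\rm poly}$.
\item[(L2)] A system that some real point satisfies up to an error $2^{-\rm poly}$ is feasible. This follows from (L1).
\item[(L3)] If $\mathcal P=\{\xi:A_i(\xi)\le0\ \forall i\}$ is non-empty, with affine $A_i$, then $\operatorname{dist}(\xi,\mathcal P)\le H\sum_iA_i(\xi)_+$ with $H=2^{\rm poly}$ (Hoffman's bound).
\end{enumerate}

\subsection{Forward selection: proof of Theorem~\ref{thm:var}}\label{app:var}

Put $B=\max_j\|Y^j\|_\infty$ and $k=\lceil\alpha N\rceil$, and write $S+j$ for $S\cup\{j\}$. We allow each selection to be inexact: the chosen $j$ satisfies $v(S+j)\le v(S+i)+\tau$ for all $i\notin S$, where $\tau\ge0$. Define the defect
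\[
\sigma(S)=\max_{i\notin S}\big(M_S(y_S)-Z_i(y_S)\big)_+ ,
\]
with $\sigma(S)=0$ if $S$ is empty or contains every scenario.

\step{Step 1: On the growth of the defect.}
We claim that
\begin{equation}\label{eq:defect}
\sigma(S+j)\le\sigma(S)+\tau+2Bm\sqrt{2d\tau/\underline b}.
\end{equation}
Fix $i\notin S+j$, and put $y'=y_{S+j}$ and $y''=y_{S+i}$. We first show that
\begin{equation}\label{eq:own}
M_{S+i}(y'')-Z_i(y'')\le\sigma(S).
\end{equation}
If the left side is positive, then $S\ne\emptyset$ and $\Gamma_{S+i}=\Gamma_S$ near $y''$. By convexity $y''=y_S$, and the left side equals $M_S(y_S)-Z_i(y_S)$. This proves \eqref{eq:own}.

We may assume $Z_i(y')<M_{S+j}(y')$. Then $D:=M_{S+j}(y')-M_{S+i}(y')$ is non-negative, and
\[
\Gamma_{S+i}(y')+D=v(S+j)\le v(S+i)+\tau .
\]
So $D\le\tau$, and $y'$ minimises $\Gamma_{S+i}$ within $\tau$. On its domain, $\Gamma_{S+i}$ is strongly convex with Euclidean modulus $\underline b/m^2$. Hence $\|y'-y''\|_1\le m\sqrt{2d\tau/\underline b}$. The function $M_{S+i}-Z_i$ is $2B$-Lipschitz for $\|\cdot\|_1$. Together with \eqref{eq:own} and $D\le\tau$, this gives \eqref{eq:defect}.

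\step{Step 2: On the final portfolio.}
For every $S\ne\emptyset$, the optimality conditions at $y=y_S$ give
\begin{equation}\label{eq:kkt}
b_i/y_i=g_i+\nu,\qquad 1=M_S(y)+\nu\|y\|_1 .
\end{equation}
Here $g$ is a convex combination of the $Y^j$, $j\in S$, with $Z_j(y)=M_S(y)$. The multiplier $\nu\ge0$ vanishes unless $\|y\|_1=m$.

Let $S$ now be the final set, and put $\sigma=\sigma(S)$. Since $|S|=k$, we have $r\le M_S$ everywhere. Thus $\|y\|_1\min_{\Delta_d}r\le M_S(y)\le1$, and so $\|y\|_1<m$. It follows that $\nu=0$, $y\circ g=b$ and $M_S(y)=1$. In particular $1/\|y\|_1\le B$.

The scenarios outside $S$ have loss at least $1-\sigma$, and at least one scenario in $S$ has loss $1$. So at most $k-1$ losses are below $1-\sigma$, which gives $1-\sigma\le r(y)\le1$. For $u=y/\|y\|_1$ we obtain
\begin{equation}\label{eq:final}
\|u\circ g-r(u)b\|_1\le B\sigma,\qquad |Z_j(u)-r(u)|\le B\sigma\quad\text{for each $j$ used in }g .
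\end{equation}

\step{Step 3: Exact arithmetic.}
If $\tau=0$, then $\sigma=0$ by \eqref{eq:defect}. By \eqref{eq:final} and \eqref{eq:tie}, $u$ is a $0$-solution. There are $k$ rounds, each with at most $N$ convex problems.

The final $y$ is the unconstrained minimiser of $\Gamma_S$, so it does not depend on $Y^i$ for $i\notin S$. By Fubini's theorem and a union over the sets $S$, outside a null set of data no such $i$ has $Z_i(y)=1$. Then $r=M_S$ near $y$, so that $g\in\partial r(u)$. This proves (i).

\step{Step 4: Bit complexity.}
The number $\min_{\Delta_d}r=\min_{|S|=k}\min_{\Delta_d}M_S$ is the value of a linear programme. By (L1) we can take $m=2^{\rm poly}$. From \eqref{eq:kkt} we get $\nu\le B+1/m$, hence $(y_S)_i\ge b_i/(2B+1/m)$. We may therefore minimise $\Gamma_S$ over a polytope on which it is $2^{\rm poly}$-Lipschitz. The ellipsoid method \cite{GLS} then gives $v(S)$ within $\tau/2$ in time polynomial in the size and $\log(1/\tau)$. By strong convexity it also approximates $y_S$.

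For $\eps\le1$, choose $\tau=\eps^22^{-\rm poly}$ so that \eqref{eq:defect} yields $B\sigma\le\eps/2$. Output a rational $u'\in\Delta_d^{>0}$ with $\|u'-u\|_1\le\eps/(4B)$. Each $Z_j$ and $r$ change by at most $\eps/4$. By \eqref{eq:final} and \eqref{eq:tie}, $u'$ is an $\eps$-solution. \qed

\subsection{The dichotomy: proof of Theorem~\ref{thm:hard}}\label{app:hard}

In case (i), $r$ is convex and $\partial r=\partial_0r$. The minimiser $y$ of $r(y)-\sum_ib_i\log y_i$ satisfies $y_i\ge b_i/B$ and $\|y\|_1\le1/\min_{\Delta_d}r\le2^{\rm poly}$. The ellipsoid method gives $u'$ within $\eps/(2B)$ of the solution $u$, for $\|\cdot\|_1$. Permutations that are $0$-sorted at $u$ are $\eps$-sorted at $u'$, so $u'$ is an $\eps$-solution.

For case (ii) we use the following theorem of \cite{FGHS2}. Given a rational quadratic polynomial $p$ and $\eps_1>0$ in binary, it is CLS-complete to find a point $x$ of the unit cube such that, for every $i$,
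\begin{equation}\label{eq:qp}
x_i>0\ \Rightarrow\ \partial_ip(x)\le\eps_1,\qquad x_i<1\ \Rightarrow\ \partial_ip(x)\ge-\eps_1 .
\end{equation}
We pass through signed sums of absolute values,
\begin{equation}\label{eq:F}
F(\xi)=\ell_0(\xi)+\sum_{j=1}^q\varsigma_j|\ell_j(\xi)|,\qquad\xi\in\R^n,
\end{equation}
with rational affine functions $\ell_j$ and signs $\varsigma_j=\pm1$. A \emph{formal gradient} of $F$ at $\xi$ is a vector $\nabla\ell_0+\sum_j\varsigma_j\sigma_j\nabla\ell_j$ with $\sigma_j\in\Sign(\ell_j(\xi))$. The point $\xi$ is \emph{critical} if $0$ is a formal gradient there.

\begin{lemma}\label{lem:pl}
Finding a critical point of \eqref{eq:F} is CLS-hard, even when $F\ge-2^{\rm poly}$ on $\R^n$.
\end{lemma}

\begin{proof}
\emph{Step 1: Construction.}
Write $p=p_0+\sum\omega\,a(x)^2$. Here $p_0$ is affine, each coefficient $\omega$ is a non-zero rational, and each $a$ is of the form $x_i$ or $(x_i+x_j)/2$. Choose an integer $J\ge1$ with $2^{2-J}\sum|\omega|\le\eps_1$, and put $\tau=2^{-J}/(20J)$.

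For each square, let $\varsigma=\sign\omega$ and $z_0=a(x)$. Introduce variables $z_1,\dots,z_J$, and put $v_k=z_k+2^{-k}$. Replace the square by the block
\[
|\omega|\sum_{k=1}^J\big(\varsigma\,2^{1-k}z_k+C_k\big).
\]
The purpose of the cost $C_k$ is to enforce $v_k=|z_{k-1}|$. If $\varsigma=1$, it uses one more variable:
\[
C_k=3e_k,\qquad\text{subject to}\quad e_k\ge0,\quad e_k\ge z_{k-1}-v_k,\quad e_k\ge-z_{k-1}-v_k .
\]
If $\varsigma=-1$, it uses two:
\begin{gather*}
C_k=3\min(e_k-\tau z_{k-1},\,e_k'+\tau z_{k-1})+\tau(e_k+e'_k)+3\tau|z_{k-1}|,\\
\text{subject to}\quad e_k\ge0,\quad e_k\ge v_k-z_{k-1},\quad e'_k\ge0,\quad e'_k\ge v_k+z_{k-1}.
\end{gather*}
Let $F_0$ be the sum of $p_0$ and all the blocks. Let $\mathcal P=\{A_i\le0\}$ be the non-empty polyhedron defined by these constraints and $0\le x\le1$. Since $2\min(A,A')=A+A'-|A-A'|$, the function $F_0$ has the form \eqref{eq:F}.

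On $\mathcal P$, each block is at least $-2|\omega|$. For $\varsigma=1$ this follows from $z_k\ge-2^{-k}-e_k$. For $\varsigma=-1$, put $o_k=(z_k-|z_{k-1}|)_+$. Then $C_k\ge3o_k$, and
\[
z_k=2(z_k)_+-|z_k|\le2|z_{k-1}|+2o_k-|z_k| .
\]
Telescoping gives $\sum_k2^{1-k}z_k\le2|z_0|+2\sum_ko_k$, and the bound follows.

\step{Step 2: Removing the constraints.}
Let $L_0$ bound the Euclidean norms of all formal gradients of $F_0$. With $H$ from (L3), take $W>HL_0$ and set $F=F_0+W\sum_i(A_i)_+$. This has the form \eqref{eq:F}, and $F\ge\inf_{\mathcal P}F_0\ge-2^{\rm poly}$.

Outside $\mathcal P$, convexity and (L3) show that every subgradient of $\sum_i(A_i)_+$ has norm at least $1/H$. So every critical point of $F$ lies in $\mathcal P$. At such a point, a formal gradient of $F_0$ is cancelled by a non-negative combination of the gradients of the tight constraints. We now analyse these Lagrange conditions, dividing those of each block by $|\omega|$.

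\step{Step 3: One gate.}
Fix $k$, and write $a=z_{k-1}$ and $v=v_k$. We claim that there are $\theta_k\in[0,3]$ and $\sigma_k\in\Sign(a)$ with two properties.
\begin{itemize}
\item The cost $C_k$ and its constraints contribute $-\varsigma\theta_k$ to the derivative in $z_k$, up to an error $2\tau$. They contribute $\varsigma\sigma_k\theta_k$ to the derivative in $z_{k-1}$, up to an error $7\tau$.
\item If $0<\theta_k<3$, then $v=|a|$.
\end{itemize}

Let $\varsigma=1$. The multipliers $\nu_0,\nu_1,\nu_2$ of the three constraints sum to $3$. Put $\theta_k=\nu_1+\nu_2$ and $\sigma_k\theta_k=\nu_1-\nu_2$. If $a>0$ the third constraint is slack, and if $a<0$ the second is slack. So we can take $\sigma_k\in\Sign(a)$. If $0<\theta_k<3$, then $0=e_k=|a|-v$.

Let $\varsigma=-1$. The formal gradient of the minimum puts a weight $t\in[0,1]$ on its first argument. Then $e_k$ and $e'_k$ have the positive coefficients $3t+\tau$ and $3(1-t)+\tau$. This forces $e_k=(v-a)_+$ and $e'_k=(v+a)_+$. Hence the first argument is strictly smaller when $a>0$, and $t=1$. Likewise $t=0$ when $a<0$.

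The multipliers of $e_k\ge v-a$ and $e'_k\ge v+a$ are $(3t+\tau)\chi$ and $(3(1-t)+\tau)\chi'$. Here $\chi$ and $\chi'$ are subgradients of the positive part at $v-a$ and $v+a$. Put
\[
\theta_k=3t\chi+3(1-t)\chi',\qquad\sigma_k\theta_k=3t\chi-3(1-t)\chi' .
\]
Again we can take $\sigma_k\in\Sign(a)$. The remaining terms are at most $2\tau$ in the derivative in $z_k$, and at most $\tau+3\tau+3\tau$ in the derivative in $z_{k-1}$. Finally, $\theta_k=3$ if $v>|a|$, and $\theta_k=0$ if $v<|a|$. The claim is proved.

\step{Step 4: One block.}
Put $\mu_{k-1}=\sigma_k\theta_k$ and $\mu_J=0$. Stationarity in $z_k$ reads
\[
\theta_k=2^{1-k}+\mu_k+\eta_k,\qquad|\eta_k|\le9\tau .
\]
Backward induction gives $|\mu_k|\le2^{1-k}-2^{1-J}+9(J-k)\tau$. Therefore $0<2^{1-J}-9J\tau\le\theta_k\le2$. By Step 3, $z_k=|z_{k-1}|-2^{-k}$ for every $k$. Since $|z_0|\le1$, it follows that $|z_k|\le2^{-k}$.

Using $z_{k-1}=\sigma_k|z_{k-1}|$, we find
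\[
\mu_{k-1}-2z_{k-1}=\sigma_k(\mu_k-2z_k+\eta_k).
\]
Hence $|\mu_0-2z_0|\le2^{1-J}+9J\tau$. So the block contributes $2\omega\,a(x)$ to the derivative in $z_0$, up to an error $|\omega|(2^{1-J}+16J\tau)\le|\omega|2^{2-J}$. Summing over the blocks, stationarity in $x$ gives \eqref{eq:qp}.
\end{proof}

We now reduce the problem of Lemma~\ref{lem:pl} to risk budgeting. Take $d=n+1$ and $b_i=1/d$.

\step{Step 1: The market.}
The spectrum has an upward jump of size $D_+$ at some level $a_+$, and a downward jump of size $D_-$ at some level $a_-$. Let $q_\pm$ be the number of indices with $\varsigma_j=\pm1$. Take $N=Q(2q+1)$, where $Q$ is a common denominator of the breakpoints. Consider the two windows of ranks $\{Na_\pm-q_\pm+1,\dots,Na_\pm+q_\pm\}$. They are disjoint, and $w_k$ is constant on each half of each window. They split the ranks into five consecutive groups, numbered $1$ to $5$, in which the windows are groups $2$ and $4$.

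For $\delta\in(0,1]$ and $u\in\Delta_d$, put
\[
\xi(u)=\delta^{-1}(u_i-1/d)_{i\le n},\qquad\lambda_0=\kappa\delta\,\ell_0(\xi(u)),\qquad\lambda_j=\frac{N\kappa\delta}{D_{\varsigma_j}}\,\ell_j(\xi(u)).
\]
Choose $\kappa=2^{-\rm poly}$, independent of $\delta$, so that all these functions are bounded by $1/8$ on $\Delta_d$. Every affine function on $\Delta_d$ is the loss of a unique scenario vector. To a group $l$ that is not a window, assign as many scenarios as it has ranks, all with loss $l+\lambda_0$. To the window of sign $\varsigma$, with number $l$, assign the two scenarios $l+\lambda_0\pm\lambda_j$ for each $j$ with $\varsigma_j=\varsigma$. All losses lie in $[3/4,21/4]$. Finally, set $\eps=\delta^2$, with $\eps\le1/(4d)$.

\step{Step 2: Risk contributions.}
An $\eps$-sorted permutation keeps each scenario in its group. Suppose $|\lambda_j(u)|>\eps$. Then the larger member of pair $j$ lies in the upper half of its window. Otherwise that member and the whole upper half would exceed $l+\lambda_0$, whereas at most one member of each pair does. Similarly, the smaller member lies in the lower half.

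The weights on the two halves differ by $\varsigma D_\varsigma/N$. Hence every $g\in\partial_\eps r(u)$ satisfies, with $\xi=\xi(u)$,
\begin{equation}\label{eq:tangent}
(g_i-g_d)_{i\le n}=\kappa\,\mathcal G,\qquad\mathcal G=\nabla\ell_0+\sum_j\varsigma_j\sigma_j\nabla\ell_j .
\end{equation}
Here $|\sigma_j|\le1$, and $\sigma_j=\sign\ell_j(\xi)$ whenever $|\ell_j(\xi)|>C\delta$. In the rest of the proof, $C=2^{\rm poly}$ is independent of $\delta$ and may change from line to line.

\step{Step 3: Solutions are nearly critical.}
Let $u$ be an $\eps$-solution, with associated vector $g$, and put $r=r(u)\ge3/4$. From $|u_ig_i-r/d|\le\eps$ and $g_i\le6$, we get $u_i\ge1/(12d)$ and $|g_i-r/(du_i)|\le12d\eps$. Therefore
\[
\langle g,u-b\rangle\le-r\sum_i\frac{(u_i-1/d)^2}{u_i}+24d\eps\le-\tfrac34\|u-b\|_2^2+24d\eps .
\]
On the other hand, \eqref{eq:tangent} gives
\[
\langle g,u-b\rangle=\kappa\delta\langle\mathcal G,\xi\rangle\ge\kappa\delta\Big(F(\xi)-2qC\delta-\sum_{j\ge0}|\ell_j(0)|\Big)\ge-C\delta .
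\]
So $\|u-b\|_2\le C\sqrt\delta$. It follows that $|g_i-r|\le C\sqrt\delta$ for all $i$, and then that $\|\mathcal G\|_\infty\le C\sqrt\delta$.

\step{Step 4: Rounding.}
Consider the following linear system in unknowns $(\xi',\sigma')$.
\begin{itemize}
\item If $|\ell_j(\xi)|\le C\delta$, require $\ell_j(\xi')=0$ and $|\sigma'_j|\le1$.
\item Otherwise, require $\sigma'_j=\sign\ell_j(\xi)$ and $\sign(\ell_j(\xi))\,\ell_j(\xi')\ge0$.
\item Require $\nabla\ell_0+\sum_j\varsigma_j\sigma'_j\nabla\ell_j=0$.
\end{itemize}
Its size does not depend on $\delta$, and $(\xi,\sigma)$ satisfies it up to an error $C\sqrt\delta$. For $\delta=2^{-\rm poly}$ it is feasible by (L2). Linear programming then finds a critical point $\xi'$ of $F$, which completes the reduction. \qed

\subsection{Stochastic Mirror Descent: proof of Theorem~\ref{thm:upper}}\label{app:upper}

Constants $c',C$ depend only on $K$, $s$ and $\Lambda$. We take $\zeta$ small enough that $\zeta\le h\le1/(4K)$.

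\step{Step 1: Regularity.}
Put $\mu=-\nabla_yG$. The implicit function theorem, applied to $G(y,r(y))=\alpha$, shows that $r$ is $C^2$ and that $\nabla r(u)=\mu/\partial_tG$ at $(u,r(u))$. It also gives $|\partial_ir|\le K^2$ and $|\partial^2_{ij}r|\le4K^6$ on $\Delta_d$. Thus Proposition~\ref{prop:md} applies with $L=5K^7$. By Euler's identity, at $(u,r(u))$ we have
\begin{equation}\label{eq:cmu}
c(u)=\frac{u\circ\mu}{\langle u,\mu\rangle},\qquad\langle u,\mu\rangle=r\,\partial_tG\ge K^{-2},\qquad\|\mu\|_\infty\le K .
\end{equation}

\step{Step 2: Bias.}
Let $\mathcal N'=\{(u,t)\in\mathcal N:|t-r(u)|\le1/(2K)\}$ and take $(u,t)\in\mathcal N'$. Put $\psi=\Lambda_h(\cdot-t)$, and let $\Psi$ be its primitive vanishing at $-\infty$. Then
\[
\E[\Psi(\langle y,Y\rangle)]=\int\psi(t')\big(1-G(y,t')\big)\,dt' .
\]
Since $Y\in L^1$, we may differentiate at $y=u$. This gives $\E[Y\psi(\langle u,Y\rangle)]=\int\psi(t')\mu(u,t')\,dt'$. By Taylor's formula, each coordinate is within $Ch^s=C\zeta$ of that of $\mu(u,t)$.

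The truncation in \eqref{eq:est} changes each coordinate by at most $\zeta\,\E[\|Y\|_\infty^2|\psi(\langle u,Y\rangle)|]\le C\zeta$. Hence $\|\E\hat\mu-\mu\|_\infty\le C\zeta$ on $\mathcal N'$.

\step{Step 3: Fluctuations.}
On $\mathcal N'$, each coordinate of a summand of $\hat\mu$ has variance at most $C/h$ and is bounded by $C/(\zeta h)$. By Bernstein's inequality,
\[
\PP\big(|\hat\mu_i-\E\hat\mu_i|(u,t)>\zeta\big)\le2\exp(-c'nh\zeta^2).
\]
Each summand is $C\zeta^{-2}h^{-2}$-Lipschitz in $(u,t)$ for $\|\cdot\|_1$. The set $\mathcal N'$ has a $\zeta^3h^2$-net with at most $(C/\zeta^3h^2)^{d+1}$ points. Take a union bound over the net and the coordinates. With the sample size in (i), we get $\sup_{\mathcal N'}\|\hat\mu-\mu\|_\infty\le C\zeta$ with probability at least $1-\delta/2$.

Half-spaces have VC dimension $d+1$. So, with probability at least $1-\delta/2$, the empirical version of $G$ is uniformly within $C\sqrt{(d+\log(2/\delta))/n}$ of $G$ \cite[Section 2.14]{VW}. With the sample size in (i), this is at most $\zeta/(2K)$. Since $\partial_tG\ge1/K$, it follows that $|\hat q-r|\le\zeta$ on $\Delta_d$.

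\step{Step 4: Conclusion.}
On these two events, $\|\hat\mu(u,\hat q(u))-\mu(u,r(u))\|_\infty\le C\zeta$ for all $u\in\Delta_d$. By \eqref{eq:cmu}, $\sup_u\|\hat c(u)-c(u)\|_1\le C\zeta\le\eps/4$ when $\zeta/\eps$ is a small enough constant. Proposition~\ref{prop:md} now gives (i).

For (ii), condition on the current iterate $u$. Step 3 then needs only a net in $t$ and the class of half-lines. So $n\ge C\eps^{-2-1/s}\log(d/(\eps\delta'))$ gives $\|\hat c(u)-c(u)\|_1\le\eps/4$ with probability at least $1-\delta'$. Take $\delta'=\delta\eps^2/(C\log d)$ and a union bound over the iterations. \qed

\subsection{The lower bound: proof of Theorem~\ref{thm:lower}}\label{app:lower}

\step{Step 1: Two markets.}
Put
\[
l=\frac4{\min(\alpha,1-\alpha)},\qquad q_0=1+\alpha l,\qquad A=\frac{7(q_0+1)}{b_1(1-b_1)},\qquad h=\eps^{1/s}.
\]
Let $V=\pm1$ be a fair sign, and set $Y_1=U+V$ and $Y_i=U$ for $i\ge2$. Under $\PP_0$, the variable $U$ is uniform on $[1,1+l]$ and independent of $V$. Under $\PP_1$ the same holds, except that given $V=1$ the density of $U$ on this interval is $(1+\psi')/l$, where
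\[
\psi(t)=A\eps h\,\chi\big((t-q_0+b_1)/h\big).
\]
Here $\chi$ is smooth, supported in $[-3,3]$, and equal to the identity on $[-2,2]$. For small $\eps$ we have $|\psi'|\le1/2$.

Write $\bar y=\sum_iy_i$. For $y$ near $\Delta_d$ and $|t-q_0|\le1$,
\[
G(y,t)=\frac1l\Big(\frac t{\bar y}-1+\frac12\psi\Big(\frac{t-y_1}{\bar y}\Big)\Big)
\]
under $\PP_1$. The same formula with $\psi=0$ holds under $\PP_0$. The derivatives of $\psi$ up to order $s+1$ are bounded uniformly in $\eps$, and $Y$ is bounded. So both markets lie in $\mathcal M(K_0,s)$, for some $K_0$ that depends only on $\alpha$, $s$ and $b_1$.

\step{Step 2: No portfolio is accurate for both.}
On $\Delta_d$ we have $r(u)=R(u_1)$, where $R-q_0+\frac12\psi(R-u_1)=0$. By homogeneity,
\[
c_1(u)=u_1+u_1(1-u_1)R'(u_1)/R(u_1).
\]
Since $c$ and $b$ both sum to one, $\|c-b\|_1\le\eps$ implies $|c_1-b_1|\le\eps/2$. Under $\PP_0$ the function $R$ is constant, so this requires $|u_1-b_1|\le\eps/2$.

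Take such a portfolio under $\PP_1$. We have $R-q_0=O(\eps h)$ and $\eps\le h$. Hence $|R-u_1-q_0+b_1|\le2h$ for small $\eps$, and $\psi'(R-u_1)=A\eps$. Differentiating the equation for $R$ gives $R'=A\eps/(2+A\eps)\ge A\eps/3$. For small $\eps$, also $u_1(1-u_1)\ge b_1(1-b_1)/2$ and $R\le q_0+1$. Therefore
\[
c_1-b_1\ge-\frac\eps2+\frac{7\eps}6>\frac\eps2 .
\]

\step{Step 3: Testing.}
We have $\chi^2(\PP_1\|\PP_0)=\frac1{2l}\int(\psi')^2\le C\eps^2h$. Let $n\le c_0\eps^{-2-1/s}$ with $c_0$ small. By Pinsker's inequality, the laws of $n$ scenarios under $\PP_0$ and $\PP_1$ are within $1/2$ in total variation. By Step 2 the two events of success are disjoint, so their probabilities sum to at most $3/2$. One of the two failure probabilities is therefore at least $1/4$. \qed

\end{document}
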